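\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\Sc{\mathcal S}\def\Tc{\mathcal T}\def\Qc{\mathcal Q}
\def\bb{{\boldsymbol\beta}}\def\eps{\varepsilon}\def\Ch{\mathsf C}
\def\IMD{\operatorname{IMD}}\def\Var{\operatorname{Var}}\def\ex{\operatorname{ex}}
\def\E{\mathbb E}\def\Pb{\mathbb P}
\def\Ig{I^{\rm glob}_\beta}\def\Is{I^{\rm split}_\beta}\def\Iv{I^{\rm vec}_\bb}

\title{Certifying relaxed alignment in domain adaptation:\\ minimax rates for global and per-class relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dhouib and Maghsudi bound the target risk by a relaxed transport discrepancy, which is null when the target is dominated by $1+\beta$ times the source, and they ask for the rates of such bounds. We determine the smallest remainder that a bound computed from samples can guarantee when this discrepancy is null. For fixed $\beta>0$, with $n$ source and $m$ target points in dimension $d\ge3$, it is of order $(n\log n)^{-1/d}+(m\log^{2d-1}m)^{-1/d}$. This is polynomially larger than for exact alignment, and for $m=n$ the change of exponent starts at $\beta=n^{-1/2}$. We also find the exact rate when $\beta$ is split optimally among classes, which is set by the rarest class. For a split fixed in advance, the rate is set by a R\'enyi divergence of order $d/(d-1)$, up to a logarithmic factor.
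\end{abstract}

\section{Introduction}
Many guarantees in \emph{Domain Adaptation} (DA) contain a divergence between the feature distributions $\Sc$ and $\Tc$ of the two domains. Since forcing $\Sc=\Tc$ is harmful under label shift, \citet{wu} proposed to ask only for $\Tc\le(1+\beta)\Sc$. \citet{dm} derived this relaxation from the localized discrepancies of \citet{zhang} by duality. They obtained
\begin{equation}\label{eq:dm}
\mathfrak L_\Tc(g)\le \mathfrak C_{\mathbb H^{r_1}}(g)+\IMD(\Tc,(1+\beta)\Sc)+\beta(r_1+r_2)+\inf_{h\in\mathbb H^{r_2}}\big(\mathfrak L_\Tc(h)+\mathfrak L_\Sc(h)\big).
\end{equation}
Here $\mathfrak L$ denotes risk, $\mathbb H^r$ is the set of hypotheses of source risk at most $r$, and $\mathfrak C_{\mathbb H^{r_1}}(g)$ is at most $\mathfrak L_\Sc(g)$ for $g\in\mathbb H^{r_1}$. The second term is their Integral Measure Discrepancy, a partial transport cost when hypotheses are Lipschitz. They also gave versions that distribute $\beta$ over the source classes.

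These bounds involve population quantities. Their authors leave open the finite-sample rates, and how these change under per-class relaxation. Replacing distributions by samples adds a remainder of order $n^{-1/d}$ \citep{dudley}. For exact alignment this is wasteful: one can confirm that two equal distributions are within Wasserstein distance $n^{-3/(2d)}$ \citep{ba,lee}. We ask how far the remainder can be reduced for relaxed alignment. Our contributions are the following.
\begin{itemize}
\item We find the optimal remainder up to constants, in every dimension and for all sample sizes, when $\beta$ is bounded away from zero. For $d\ge3$ only logarithmic factors can be saved, and they differ between the source and the target.
\item We locate the transition from exact to relaxed alignment. We also show that the source term is unavoidable for any valid bound on the target risk, whichever divergence it uses.
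\item We find the optimal remainder for the optimal splitting of $\beta$, and that of a fixed splitting up to a logarithmic factor.
\end{itemize}

\paragraph{Outline of the paper} Section~\ref{sec:setup} defines the remainder. Section~\ref{sec:global} treats global relaxation and Section~\ref{sec:class} treats per-class relaxation. Section~\ref{sec:related} discusses earlier results and the origin of our tools. The appendix contains all proofs.

\section{Problem setup and notations}\label{sec:setup}
The feature space is $[0,1]^d$ with the supremum distance. We write $\Sc,\Tc$ for the feature marginals and $\Sc_1,\dots,\Sc_K$ for the source class-conditionals. The source class proportions $p_y>0$ are known, and $p_{\min}$ is the smallest. We observe $n$ labeled source points and $m$ unlabeled target points, all independent.

For a finite measure $\Qc$ of mass at least one, let
\[
\IMD(\Tc,\Qc)=\sup\Big\{\int f\,d\Tc-\int f\,d\Qc:\ f\ge0,\ f\text{ is $1$-Lipschitz}\Big\},
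\]
as in \citet[Section 6.3]{dm}. Subtracting $\min f$ does not decrease the objective, so we may assume $\min f=0$ and $f\le1$. The IMD therefore lies in $[0,1]$. By density of Lipschitz functions, it is null exactly when $\Tc\le\Qc$. With $\Qc_\bb=\sum_y(p_y+\beta_y)\Sc_y$, the three discrepancies in their bounds are
\[
\Ig=\IMD(\Tc,(1+\beta)\Sc),\qquad \Iv=\IMD(\Tc,\Qc_\bb),\qquad \Is=\min_{\bb\ge0,\ \sum_y\beta_y\le\beta}\Iv .
\]

\begin{definition}[Certificate and slack]
A \emph{certificate} for a discrepancy $I$ is a possibly randomized statistic $U$ with $\Pb(U\ge I)\ge0.9$ for every pair of domains. It has \emph{slack} $\eps$ if $\Pb(U\le\eps)\ge0.9$ for every pair with $I=0$. We denote by $\eps^*(I)$ the infimum of the achievable slacks.
\end{definition}

A certificate is what can replace the IMD in an empirical version of \eqref{eq:dm}. An estimator with error $\eps$ gives a certificate with slack $2\eps$, so our lower bounds also hold for estimation. They use only distributions with densities.

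We fix $\delta\in(0,1/2)$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$ and $\delta$, unless we say otherwise.

\section{The sample cost of relaxed alignment}\label{sec:global}
Our first result gives the optimal slack for global relaxation.

\begin{theorem}[Global relaxation]\label{thm:global}
Let $\beta\ge\delta$, $\nu=n/(1+\beta)\ge2$ and $m\ge2$. Then
\[
\eps^*(\Ig)\asymp\begin{cases}\nu^{-1/2}+m^{-1/2},& d\le2,\\[2pt]
(\nu\log\nu)^{-1/d}+(m\log^{2d-1}m)^{-1/d},& d\ge3.\end{cases}
\]
\end{theorem}

For $d\ge3$ and small $\eps$, the sample sizes necessary and sufficient for slack $\eps$ are thus
\[
n\asymp\frac{(1+\beta)\,\eps^{-d}}{\log(1/\eps)},\qquad m\asymp\frac{\eps^{-d}}{\log^{2d-1}(1/\eps)} .
\]
Neither sample can make up for a shortage of the other. For $d=2$, the logarithmic factor of empirical transport \citep{akt} disappears.

The next result describes small relaxations.

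\begin{theorem}[From exact to relaxed alignment]\label{thm:small}
Let $d\ge3$ and $m=n\ge2$. If $n^{-1/2+\delta}\le\beta\le1$, then
\[
\eps^*(\Ig)\asymp\Big(\frac{\beta}{n\log n}\Big)^{1/d}.
\]
If $0\le\beta\le n^{-1/2+\delta}$, then $n^{-3/(2d)}\lesssim\eps^*(\Ig)\lesssim n^{-(3/2-\delta)/d}$.
\end{theorem}

For $\beta=n^{-\kappa}$ the exponent is $(1+\min(\kappa,1/2))/d$. Relaxation makes the discrepancy null on more pairs of domains. Recognizing these pairs becomes polynomially harder once $\kappa<1/2$.

One might try to avoid this cost by bounding the target risk through some other quantity. The source term cannot be avoided in this way.

\begin{corollary}[Arbitrary bounds on the target risk]\label{cor:risk}
Let $0<\beta\le n/2$. Take labels in $[0,1]$, the absolute loss, and the class $\mathbb H$ of $\frac12$-Lipschitz functions. Consider the problems in which one $h\in\mathbb H$ labels both domains and $g\equiv0$ has zero source risk. Suppose that $\Pb(U\ge\mathfrak L_\Tc(g))\ge0.9$ on each of them, where $U$ may use the source sample and the distribution $\Tc$. Then on one of them $\Tc\le(1+\beta)\Sc$, and yet
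\[
U\gtrsim\Big(\frac{\beta}{n\log(n/\beta)}\Big)^{1/d}\quad\text{with probability at least }1/2 .
\]
\end{corollary}

On that problem, every term of \eqref{eq:dm} is zero for $r_1=r_2=0$. When $d\ge3$, $\beta\ge\delta$ and $m\ge n$, inserting the certificate of Theorem~\ref{thm:global} into \eqref{eq:dm} matches the corollary.

The logarithms in the upper bounds come from the one-sided nature of the problem. In a cell with masses $t=\Tc(B)$ and $q=\Qc(B)$, we need not approximate $(t-q)_+$. A nonnegative function that is small for $t\le q$ and grows quickly for $t>q$ is enough. We build one by placing the boundary $t=q$ at the endpoint of a Chebyshev polynomial, where degree $L$ gives resolution $L^{-2}$. The normalization by the unknown $q$ is done by an entire function. This keeps the statistic unbiased and separates the costs of the two samples.

\section{Role of the source's categorical structure}\label{sec:class}
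\citet[Section 5]{dm} show that a split budget $\beta\le1$ absorbs any label shift, whereas global relaxation may need $\beta$ of order $1/p_{\min}$. This saving does not carry over to the worst-case sample size.

\begin{theorem}[Optimal splitting]\label{thm:split}
Let $d\ge3$, $\beta\ge\delta$, $\nu=n/(1+\beta/p_{\min})\ge2$ and $m\ge2$. With constants that may also depend on $K$, but not on the class proportions,
\[
\eps^*(\Is)\asymp(\nu\log\nu)^{-1/d}+(m\log^{2d-1}m)^{-1/d}.
\]
\end{theorem}

A split budget $\beta$ therefore has the same slack as a global budget $\beta/p_{\min}$. Fixing the split in advance can be much cheaper.

\begin{theorem}[Fixed splitting]\label{thm:vec}
Let $d\ge3$, $n\ge2$, $\delta\le\sum_y\beta_y\le1$ and $np_{\min}\ge n^\delta$. Put $w_y=p_y+\beta_y$, $d'=d/(d-1)$ and
\[
\Phi=n^{-1/d}\Big(\sum_y w_y^{d'}p_y^{1-d'}\Big)^{1/d'} .
\]
Then, with constants independent of $K$,
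\[
(\log n)^{-1/d}\,\Phi\ \lesssim\ \eps^*(\Iv)\ \lesssim\ \Phi+m^{-1/d}.
\]
\end{theorem}

To compare the three relaxations, take target proportions $\mathbf q$ at total variation distance at least $\delta$ from $\mathbf p$. Give each relaxation the smallest parameter that absorbs this label shift: $\beta_y=(q_y-p_y)_+$ for the fixed split, $1+\beta=\max_yq_y/p_y$ globally, and $\beta=\sum_y(q_y-p_y)_+$ for the optimal split. For $m\ge n$ and $np_{\min}\ge n^\delta$, their worst-case slacks are $(\Lambda/n)^{1/d}$ up to logarithms, where $\Lambda$ is respectively
\[
e^{D_{d/(d-1)}(\mathbf q\|\mathbf p)}\ \le\ e^{D_\infty(\mathbf q\|\mathbf p)}\ \le\ 1/p_{\min}.
\]
Here $D_\alpha$ is the R\'enyi divergence. Its order depends on the dimension, unlike the order $2$ that governs importance weighting \citep{cortes}.

\section{Related Work}\label{sec:related}
\paragraph{Sample complexity of adaptation and transport} \citet{zhang} give upper rates for localized discrepancies. \citet{bu} show that learning under Lipschitz and weight-ratio assumptions suffers from the dimension. \citet{nwr} prove the lower bound $(n\log n)^{-1/d}$ for estimating the Wasserstein distance. That bound does not apply to certifying a null value, as the faster two-sample tests of \citet{ba} and \citet{lee} show. Those two works cover $\beta=0$, and we share their reduction to dyadic partitions. We know of no earlier minimax rate for $\beta>0$.

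\paragraph{Composite null hypotheses} On $k$ points, $\sum_i(\Tc(i)-(1+\beta)\Sc(i))_+$ is the quantity audited in differential privacy. \citet{gm} prove a lower bound $k^{1-o(1)}$ for testing it. \citet{lo}, following \citet{jhw}, estimate it at rate $\sqrt{k/(n\log n)}$ for fixed $\beta$. Such two-sided rates are too slow to give our target term or Theorem~\ref{thm:small}. The passage from testing rates to estimation rates as a null hypothesis grows is studied for norm balls by \citet{cjkl} and \citet{kania}. In Gaussian white noise, \citet{jn} showed that testing positivity is as hard as estimation up to logarithms.

\paragraph{Techniques} Moment matching and unbiased estimation of polynomial surrogates come from \citet{lns}, and we use the Poisson form of \citet{wy}. The nodes in Lemma~\ref{lem:match} adapt the dual polynomial of \citet{spalek}. \citet{fh} use Chebyshev polynomials outside their approximation interval to test support size. The upper bound of Theorem~\ref{thm:vec} follows the smoothing method of \citet{ast} and \citet{bl}, with one bandwidth per class.

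\section{Conclusion and future perspectives}
For Lipschitz hypotheses, we determined how small the remainder in an empirical relaxed DA bound can be, under global relaxation and under optimal splitting. Two gaps remain in our statements: the factor $n^{\delta/d}$ in the second part of Theorem~\ref{thm:small}, and the logarithmic factors in Theorem~\ref{thm:vec}. It would also be useful to have certificates that adapt to the best split for the domains at hand, and to treat kernel classes.

\appendix
\section{Proofs}
The slack is at most $1$ and is nonincreasing in $n$ and $m$. We may therefore assume that the relevant sample sizes exceed any fixed constant. Constants $c,C$ may change from line to line.

\subsection{Lower bounds}
Suppose that one prior is supported on $\{I=0\}$, another on $\{I\ge\eps\}$, and that the resulting laws of the data are within total variation (TV) distance $1/2$. Then $\eps^*(I)\ge\eps$. Otherwise, for some certificate, the event $\{U<\eps\}$ would have probability at least $0.9$ under the first law and at most $0.1$ under the second.

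We build distributions on $\{0,\dots,k\}$ and embed them as follows. Take a grid of side $h=1/\lceil(k+1)^{1/d}\rceil$. Replace point $i$ by the uniform law on the cube of side $h/2$ concentric with the $i$th cell. These cubes are at distance at least $h/2$ from each other. Let $B$ be the union of those with $\Tc(i)>\Qc(i)$. The function $(h/2-\operatorname{dist}(\cdot,B))_+$ gives
\begin{equation}\label{eq:embed}
\IMD(\Tc,\Qc)\gtrsim k^{-1/d}\sum_i(\Tc(i)-\Qc(i))_+ .
\end{equation}
For $\Ig$, labels are drawn independently of the features.

\begin{lemma}[Matching moments]\label{lem:match}
For $A\ge2$ and an integer $L\ge1$, there are random variables $Z_0\in[0,AL^2]$ and $Z_1\in[-1,AL^2]$ with the same first $L$ moments, such that $\E Z_0\le5/A$, $\Pb(Z_1=-1)\ge1/10$ and $\Pb(Z_1=1)\ge1/4$.
\end{lemma}
\begin{proof}
On the nodes $\{-1,0,1\}\cup\{Aj^2:1\le j\le L\}$, put $\omega_z=A^L(L!)^2/\prod_{z'\ne z}(z'-z)$. These are divided-difference weights up to a factor, so $\sum_z\omega_zz^i=0$ for $0\le i\le L$. We have $\omega_0=-1$ and $\omega_{\pm1}=\frac12\prod_j(1\mp\frac1{Aj^2})^{-1}$. Hence $\omega_1\ge1/2$ and $\omega_{-1}\ge\frac12e^{-\pi^2/12}>1/5$. Since $\prod_{0\le i\le L,\,i\ne j}|j^2-i^2|=(L-j)!(L+j)!/2$,
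\[
|\omega_{Aj^2}|=\frac{2(L!)^2}{(L-j)!\,(L+j)!\,(A^2j^4-1)}\le\frac3{A^2j^4}.
\]
The negative and positive parts of $\omega$ thus have a common mass in $[1,2]$. Normalizing them gives the laws of $Z_0$ and $Z_1$, and $\E Z_0\le\sum_j3/(Aj^2)\le5/A$.
\end{proof}

We use two standard facts. First, let $V_0,V_1\in[0,L/11]$ have the same first $L$ moments. Expanding $e^{-v}v^j/j!$ in powers of $v$ and summing over $j$ gives
\begin{equation}\label{eq:poi}
\mathrm{TV}\big(\E\,\mathrm{Poi}(V_0),\E\,\mathrm{Poi}(V_1)\big)\le\sum_{r>L}\frac{(2L/11)^r}{r!}\le2^{-L}.
\end{equation}
Second, a Poisson process of total intensity at least $100N$ has at least $N$ points with probability at least $0.99$. In that case, $N$ of its points taken in random order are an i.i.d.\ sample from the normalized intensity.

\begin{lemma}[Hiding holes in the source]\label{lem:source}
Let $\beta>0$ and let $N\ge2\beta$ be an integer. There are $k\lesssim(N/\beta)\log(N/\beta)$ and two random distributions $\Sc^0,\Sc^1$ on $\{0,\dots,k\}$ such that:
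\begin{enumerate}
\item $(1+\beta)\Sc^0(i)\ge1/k$ for all $i\ge1$;
\item $\Sc^1(i)=0$ for at least $k/20$ points $i\ge1$;
\item the marginal laws of their $N$-samples are within TV distance $1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $A=1000\max(1,1/\beta)$, $L=\lceil C\log(N/\beta)\rceil$ and $k=\lceil10^7LN/\beta\rceil$, with $C$ large enough that $k2^{-L}\le0.01$. For $b\in\{0,1\}$, draw independent copies $Z^{(1)},\dots,Z^{(k)}$ of $Z_b$, with average $\bar Z$. Set
\[
\tilde\Sc(0)=\beta/2,\qquad\tilde\Sc(i)=(1+Z^{(i)})/k .
\]
Let $E_0=\{\bar Z\le\beta/2\}$. Let $E_1$ be the event that at least $k/20$ copies equal $-1$ and at least $k/8$ equal $1$. Under hypothesis $b$, the event $E_b$ has probability at least $0.99$, by Markov's and Hoeffding's inequalities respectively. Let $\Sc^b$ be the normalization of $\tilde\Sc$, conditioned on $E_b$. On $E_0$ the mass of $\tilde\Sc$ is at most $1+\beta$, which gives claim 1. Claim 2 is immediate.

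On $E_b$ the mass is at least $(1+\beta)/4$. So a Poisson process of intensity $400N\tilde\Sc/(1+\beta)$ supplies an $N$-sample with probability at least $0.99$. Its intensity at $0$ does not depend on $b$. At $i\ge1$ it is affine in $Z^{(i)}$ and at most $8\cdot10^5NL^2/(\beta k)\le L/11$. By \eqref{eq:poi}, the two unconditioned processes are within TV distance $k2^{-L}$. Conditioning and extracting the sample add at most $0.04$.
\end{proof}

\paragraph{The source term} Apply Lemma~\ref{lem:source} with $N=n$, and let $\Tc$ be the uniform law $\mathcal U$ on $\{1,\dots,k\}$. By \eqref{eq:embed},
\begin{equation}\label{eq:srclb}
\eps^*(\Ig)\gtrsim\big((n/\beta)\log(n/\beta)\big)^{-1/d}\qquad(0<\beta\le n/2).
\end{equation}
This gives the term $(\nu\log\nu)^{-1/d}$ in Theorem~\ref{thm:global} and the first lower bound of Theorem~\ref{thm:small}.

\paragraph{Proof of Corollary~\ref{cor:risk}} In the same construction, label both domains by $\frac12\operatorname{dist}(\cdot,\operatorname{supp}\Sc)$. All observed labels are zero. Under $\Sc^1$ we have $\mathfrak L_\Tc(0)\ge h/80$, so $U\ge h/80$ with probability at least $0.9$. Under the prior $\Sc^0$ this event then has probability at least $0.65$, and so it does for some realization of $\Sc^0$.\qed

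\paragraph{The target term} Take $A=2$, $L=\lceil2\log m\rceil$ and $k=\lceil1100m/L\rceil$, with $m$ large enough that $L^{-2}\le\delta$. Fix $\Qc=(1+\beta)\Sc$ by $\Qc(0)=\frac12+\beta$ and $\Qc(i)=\frac1{2k}$ for $i\ge1$. With independent copies of $Z_b$, set
\[
\tilde\Tc(0)=\frac12+\frac{\E Z_0+1/4}{4L^2},\qquad\tilde\Tc(i)=\frac1{2k}\Big(1-\frac{Z^{(i)}}{2L^2}\Big).
\]
Condition on $|\bar Z-\E Z_0|\le1/4$ and, if $b=1$, on at least $k/20$ copies being $-1$. These events have probability $1-o(1)$ by Chebyshev's inequality. The mass of $\tilde\Tc$ then lies in $[1,1+1/(8L^2)]$. Let $\Tc$ be its normalization.

If $b=0$, then $\Tc\le\tilde\Tc\le\Qc$. If $b=1$, then $\Tc(i)-\Qc(i)\ge1/(6kL^2)$ whenever $Z^{(i)}=-1$. The intensities $100m\tilde\Tc(i)$, $i\ge1$, lie in $[0,L/11]$, and $k2^{-L}\to0$. As in Lemma~\ref{lem:source}, the two laws of the data are within TV distance $1/2$. By \eqref{eq:embed},
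\[
\eps^*(\Ig)\gtrsim k^{-1/d}L^{-2}\asymp(m\log^{2d-1}m)^{-1/d}.
\]

\paragraph{The parametric terms} Take $k=1$, $\Qc=(\frac12+\beta,\frac12)$ and $\Tc=(\frac12,\frac12)$. Either move $\Tc$-mass $c/\sqrt m$ from $0$ to $1$, or move $\Qc$-mass $c/\sqrt\nu$ from $1$ to $0$. The $\chi^2$ divergence per observation is at most $4c^2/m$ in the first case and $4c^2/n$ in the second. For small $c$, \eqref{eq:embed} gives $\eps^*(\Ig)\gtrsim m^{-1/2}+\nu^{-1/2}$. This completes the lower bound of Theorem~\ref{thm:global}.

\paragraph{The second lower bound of Theorem~\ref{thm:small}} For some absolute $c_0>0$, distinguishing $\Sc=\Tc$ from $\mathrm{TV}(\Sc,\Tc)\ge c_0$ on $k$ points with success probability $2/3$ requires $\Omega(k^{2/3})$ samples \citep{cdvv}. In the second case $\sum_i(\Tc(i)-(1+\beta)\Sc(i))_+\ge c_0-\beta\ge c_0/2$ for large $n$. Apply \eqref{eq:embed} with $k=\lceil Cn^{3/2}\rceil$.

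\paragraph{The lower bound of Theorem~\ref{thm:split}} When all class-conditionals coincide, $\Is=\Ig$. This gives the target term.

For the source term, write $p=p_{\min}$. Apply Lemma~\ref{lem:source} with $N=\lceil100np\rceil$ and parameter $\beta/2$, so that $k\lesssim\nu\log\nu$. Give the rarest class the conditional $\Sc^b$, and put the other classes at the point $0$. With probability at least $0.99$, the rarest class is observed at most $N$ times. Let
\[
\Tc=\vartheta\,\mathcal U+(1-\vartheta)\delta_0,\qquad\vartheta=\min(1,p+\beta/2).
\]
We have $\vartheta(1+\beta/2)\le p+\beta$ and $1-\vartheta\le1-p$. Giving the whole budget to the rarest class therefore shows that $\Is=0$ when $b=0$. When $b=1$, a target mass of at least $\vartheta/20\ge\delta/40$ lies on points that no class charges. Hence $\Is\gtrsim k^{-1/d}$.

\subsection{A test on one partition}
We use Poisson numbers of source and target points, with means $n/100$ and $m/100$. They are available with probability at least $0.98$, and otherwise we output $U=1$. This affects only constants, so in this subsection and the next we call the two means $n$ and $m$.

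Let $\Qc=\sum_yw_y\Sc_y$. A source point of class $y$ receives the weight $w_y/(np_y)$, and a target point receives the weight $1/m$. Let $\nu$ be such that all source weights are at most $1/\nu$, and put $\mu=\min(m,\nu)\ge1$. In a cell $B$, the total weights $\hat t,\hat q$ have means $t=\Tc(B)$ and $q=\Qc(B)$. Different cells are independent.

For an entire function $P$ on $\mathbb C^2$ that is real on $\mathbb R^2$, define the statistic
\[
\hat P=\Big[\prod_{b'}(1+b'\partial_1)\prod_b(1+b\,\partial_2)P\Big](0,0),
\]
where $b'$ and $b$ run over the weights of the target and source points in $B$.

\begin{lemma}[Estimating an entire function]\label{lem:entire}
Let $0<r_1\le m$ and $0<r_2\le\nu$, and put $V=r_1^2t/m+r_2^2q/\nu$. Suppose that
\[
|\partial_iP(t+z_1,q+z_2)|\le H_i\,e^{(r_1|z_1|+r_2|z_2|)/6}\qquad(z_1,z_2\in\mathbb C,\ i=1,2).
\]
Then $\E\hat P=P(t,q)$ and, for every $s\ge2$,
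\[
\Var\hat P\le\Big(\frac{H_1^2t}m+\frac{H_2^2q}\nu\Big)e^V,\qquad\|\hat P-P(t,q)\|_s\le4\Big(\frac{H_1}{r_1}+\frac{H_2}{r_2}\Big)e^{C_sV}.
\]
\end{lemma}
\begin{proof}
Write $G(z)=e^{-qz}\prod_b(1+bz)=\sum_j\Gamma_jz^j$, so that $\Gamma_0=1$. Let class $y$ have weight $b_y$ and expected count $\lambda_y$ in $B$. Then
\[
\E\prod_b\phi(b)=\exp\sum_y\lambda_y(\phi(b_y)-1),\qquad\sum_y\lambda_yb_y=q,\qquad v:=\sum_y\lambda_yb_y^2\le q/\nu .
\]
For $|\zeta|\le1$ we have $|1+\zeta|^s\le1+s\operatorname{Re}\zeta+sC_s|\zeta|^2$. Hence $\|G(z)\|_s\le e^{C_sv|z|^2}$ for $|z|\le\nu$, and Cauchy's formula gives $\|\Gamma_j\|_s\le r_2^{-j}e^{C_svr_2^2}$. Also $\E G(z)G(z')=e^{vzz'}$, so the $\Gamma_j$ are orthogonal with $\E\Gamma_j^2=v^j/j!$. The target gives independent coefficients $\Gamma'_i$ with the same properties, for $t/m$ and $r_1$ in place of $v$ and $r_2$.

Expanding around $(t,q)$ the finitely many derivatives in the definition of $\hat P$ gives
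\[
\hat P=\sum_{i,j\ge0}c_{ij}\Gamma'_i\Gamma_j,\qquad c_{ij}=\partial_1^i\partial_2^jP(t,q).
\]
Apply Cauchy's inequality to $\partial_1P$ and $\partial_2P$ with radii $6i/r_1$ and $6j/r_2$. Since $i!\le i^i$ and $e/6<1/2$,
\[
|c_{i+1,j}|\le H_1(r_1/2)^i(r_2/2)^j,\qquad|c_{i,j+1}|\le H_2(r_1/2)^i(r_2/2)^j .
\]
The triangle inequality over $(i,j)\ne(0,0)$ gives convergence in $L^s$ and the $L^s$ bound. Orthogonality gives the mean and the variance bound.
\end{proof}

We now choose $P$. The function $\varphi(x)=x^{-1}-x^{-2}\sin^2\sqrt x$ is entire. For $x\ge0$ it satisfies $0\le x\varphi(x)\le1$ and $\varphi(x)\asymp1/(1+x)$. Its formula shows that, on $\mathbb C$,
\begin{equation}\label{eq:phi}
(1+|x|)|\varphi(x)|+(1+|x|)^2|\varphi'(x)|\le Ce^{2|\operatorname{Im}\sqrt x|}.
\end{equation}
Let $\Ch_L$ be the Chebyshev polynomial of degree $L\ge1$. For $0<a\le1$, set
\[
R(q)=\frac{\varphi(q/a)}a,\qquad Y(t,q)=(t-q)R(q),\qquad P(t,q)=\frac{t+a}{L^2}\big(\Ch_L(1+2Y)-1\big)^2 .
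\]
For $q\ge0$ we have $R(q)\asymp1/(q+a)$. If $0\le t\le q$, then $Y\in[-1,0]$ and $|\Ch_L(1+2Y)-1|\le\min(2,2L^2|Y|)$. If $t\ge q$, then $\Ch_L(1+2Y)-1\ge2L^2Y$ by convexity on $[1,\infty)$. Therefore
\begin{equation}\label{eq:real}
0\le P\le C\min\Big(\frac{t+a}{L^2},\,q-t\Big)\quad\text{if }t\le q,\qquad P\ge\frac{cL^2(t-q)^2}{t+a}\quad\text{if }t\ge q .
\end{equation}
For a parameter $\ell\ge1$, put
\[
u=\frac\ell{a\mu},\qquad\lambda=\sqrt{\frac\ell{a\nu}}+\log(1+u^{1/4}).
\]

\begin{lemma}[Fluctuations in one cell]\label{lem:cell}
Given $\gamma>0$, $s\ge2$ and $C_0$, there are $c_1,C>0$ with the following property. If $1\le L\le c_1\ell/\lambda$ and
\begin{equation}\label{eq:mild}
\sqrt t\le\sqrt q+C_0\sqrt{\ell/\mu},
\end{equation}
then $\E\hat P=P(t,q)$, $\Var\hat P\le Ce^{\gamma\ell}(t+\min(q,a))/\mu$ and $\|\hat P-P(t,q)\|_s\le Ce^{\gamma\ell}/\sqrt\mu$.
\end{lemma}
\begin{proof}
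Until Step 3, constants depend only on $C_0$. Fix $z_1,z_2\in\mathbb C$ and put
\[
\sigma=q+a,\qquad\Delta_1=\sqrt{t\ell/m}+\ell/m,\qquad\Delta_2=\sqrt{q\ell/\nu}+\ell/\nu,
\]
\[
\tau=1+\frac{|z_1|}{\Delta_1}+\frac{|z_2|}{\Delta_2},\qquad W=e^{\lambda\tau},\qquad\rho=\frac{(t-q)_++|z_1|+|z_2|}\sigma .
\]
By \eqref{eq:mild}, $(t-q)_++\Delta_1+\Delta_2\le C\sigma(\sqrt u+u)$, so $\rho\le C\tau(\sqrt u+u)$. For every constant $C'$, Bernoulli's inequality then gives a constant $C\ge1$ with
\begin{equation}\label{eq:rho}
1+C'\sqrt\rho\le1+C\tau(u^{1/4}+u^{1/2})\le(1+u^{1/4})^{2C\tau}\le W^{2C}.
\end{equation}

\emph{Step 1: the normalization.} Let $E=\min(\sqrt{|z_2|/a},\,|z_2|/\sqrt{qa})$. Using the first term if $q\le\ell/\nu$ and the second otherwise, we get $E\le2\tau\sqrt{\ell/(a\nu)}\le2\lambda\tau$.

Let $|z|\le|z_2|$. The principal root satisfies $|\sqrt{q+z}-\sqrt q|\le\min(\sqrt{|z|},|z|/\sqrt q)$, so $|\operatorname{Im}\sqrt{(q+z)/a}|\le E$. Moreover $\sigma/(a+|q+z|)\le2+4E^2$. Indeed, this ratio is at most $2$ if $|z_2|\le q/2$, and otherwise $q/a\le4E^2$. By \eqref{eq:phi},
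\begin{equation}\label{eq:R}
\sigma|R(q+z)|+\sigma^2|R'(q+z)|\le CW^C .
\end{equation}

\emph{Step 2: the polynomial.} Write $Y=Y(t+z_1,q+z_2)$ and $Y_0=-(q-t)_+R(q)\in[-1,0]$. Then
\[
Y-Y_0=\big((t-q)_++z_1-z_2\big)R(q+z_2)-(q-t)_+\big(R(q+z_2)-R(q)\big),
\]
so $|Y-Y_0|\le C\rho W^C$ by \eqref{eq:R}. Write $1+2Y=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. We have
\[
|\zeta|+|\zeta|^{-1}=|2Y|+|2+2Y|\le2+4|Y-Y_0| .
\]
Hence $|\zeta|\le(1+2\sqrt{|Y-Y_0|})^2\le W^C$, by \eqref{eq:rho}. At the point $1+2Y$ we have $\Ch_L=(\zeta^L+\zeta^{-L})/2$ and $\Ch_L'=L\sum_{j=0}^{L-1}\zeta^{L-1-2j}$. Thus $|\Ch_L|\le W^{CL}$ and $|\Ch'_L|\le L^2W^{CL}$.

Since $|t-q+z_1-z_2|\le\sigma(1+\rho)$, both partial derivatives of $Y$ have modulus at most $CW^C/\sigma$. The factor $|t+z_1+a|$ is at most $\sigma(1+\rho)$, and also at most $t+a+\tau\Delta_1\le3\tau(1+u)(t+a)$. With $\kappa=\min(1,(t+a)/\sigma)$, it is therefore at most $C\tau W^C\kappa\sigma$. Differentiating $P$ gives, at $(t+z_1,q+z_2)$,
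\[
|\partial_1P|\le C\tau e^{CL\lambda\tau},\qquad|\partial_2P|\le C\kappa\tau e^{CL\lambda\tau}.
\]

\emph{Step 3: the moments.} Let $\theta\in(0,1]$, and choose $c_1$ so that $CL\lambda\le\theta\ell/12$. Then $\tau e^{CL\lambda\tau}\le(12/\theta)e^{\theta\ell\tau/6}$. Lemma~\ref{lem:entire} applies with
\[
r_i=\theta\ell/\Delta_i,\qquad H_1=C\theta^{-1}e^{\theta\ell/6},\qquad H_2=\kappa H_1,\qquad V\le2\theta^2\ell .
\]
Finally, $\kappa^2q\le t+\min(q,a)\le2$, and hence $(\Delta_1+\kappa\Delta_2)/\ell\le C/\sqrt\mu$. Taking $\theta$ small in terms of $\gamma$ and $s$ proves the lemma.
\end{proof}

The \emph{excess} of a partition is $\ex=\sum_B(\Tc(B)-\Qc(B))_+\le1$.

\begin{proposition}[Testing domination on a partition]\label{prop:test}
Given $\gamma\in(0,1)$ and $M\ge1$, there are $c_1,C>0$ with the following property. Let the partition have $k\le e^\ell$ cells, and let $\Qc$ have mass $1+\beta$. Suppose that $\min(ka,\beta)\le1$ and $1\le L\le c_1\ell/\lambda$. Put $\alpha=(1+ka)/L^2$ and $\xi=e^{\gamma\ell}/\sqrt\mu$. There is a test such that, for every pair of domains, with probability at least $1-e^{-M\ell}$:
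\begin{enumerate}
\item if $\Tc\le\Qc$, the test accepts;
\item if the test accepts, then $\ex\le C\sqrt{\alpha(\min(\alpha,\beta)+\xi)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By Bernstein's inequality, $|\hat q-q|\le\sqrt{2qx/\nu}+x/\nu$ with probability at least $1-2e^{-x}$. This implies $|\sqrt{\hat q}-\sqrt q|\le3\sqrt{x/\nu}$. The same holds for $\hat t$, with $m$ in place of $\nu$. Take $x=(M+4)\ell$ and $C_0=12\sqrt{M+4}$. With probability at least $1-\frac12e^{-M\ell}$, all $2k$ errors on square roots are at most $\frac{C_0}4\sqrt{\ell/\mu}$.

The test accepts when
\[
\max_B\big(\sqrt{\hat t}-\sqrt{\hat q}\big)\le\tfrac{C_0}2\sqrt{\ell/\mu}\qquad\text{and}\qquad\sum_B\hat P\le C_2(\min(\alpha,\beta)+\xi).
\]
On the event above, the first condition holds if $\Tc\le\Qc$, and fails if some cell violates \eqref{eq:mild}. It remains to consider domains for which every cell satisfies \eqref{eq:mild}.

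For independent centered variables and $s\ge2$, the inequality of \citet{ros} states that
\[
\Big\|\sum X_B\Big\|_s\le C_s\Big[\Big(\sum\Var X_B\Big)^{1/2}+\Big(\sum\|X_B\|_s^s\Big)^{1/s}\Big].
\]
Take $s=4M/\gamma$, and apply Lemma~\ref{lem:cell} with $\gamma/4$. Since $\sum_B(t+\min(q,a))\le3$ and $k^{1/s}\le e^{\gamma\ell/4}$, we get $\|\sum_B(\hat P-P)\|_s\le Ce^{\gamma\ell/2}/\sqrt\mu$. By Markov's inequality, $|\sum_B(\hat P-P)|\le C\xi$ with probability at least $1-\frac12e^{-M\ell}$.

If $\Tc\le\Qc$, then $\sum_B(q-t)=\beta$, and \eqref{eq:real} gives $\sum_BP\le C\min(\alpha,\beta)$. So the test accepts if $C_2$ is large enough. Conversely, acceptance implies $\sum_BP\le C(\min(\alpha,\beta)+\xi)$. By Cauchy--Schwarz and \eqref{eq:real},
\[
\ex^2\le\sum_B(t+a)\sum_B\frac{(t-q)_+^2}{t+a}\le C\alpha\sum_BP .\qedhere
\]
\end{proof}

\subsection{Upper bounds}
Let $\ex_j$ be the excess of the partition into $k_j=2^{jd}$ dyadic cubes. Let $f$ be $1$-Lipschitz with minimum $0$, and let $f_j$ equal the infimum of $f$ on each cube of level $j$. Then $f_0=0$, $0\le f_j-f_{j-1}\le2^{1-j}$ and $0\le f-f_J\le2^{-J}$. Hence
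\begin{equation}\label{eq:dyadic}
\IMD(\Tc,\Qc)\le2^{-J}+\sum_{j=1}^J2^{1-j}\ex_j .
\end{equation}
Our certificate runs the test of Proposition~\ref{prop:test} at each level $j\le J$. If all levels accept, it outputs the right-hand side of \eqref{eq:dyadic}, with each $\ex_j$ replaced by its guaranteed bound. Otherwise it outputs $1$. We take $M=4$ unless stated otherwise. In each case below, the failure probabilities sum to less than $0.05$.

\paragraph{Theorem~\ref{thm:global}} Take $a=1/k_j$ and $L=\lfloor c_1\ell/\lambda\rfloor$. If $L=0$, accept without testing and use $\ex_j\le1$. In both cases, acceptance guarantees
\begin{equation}\label{eq:level}
\ex_j\lesssim\min\Big(1,\frac{\lambda^2}{\ell^2}\Big)+\xi\lesssim\min\Big(1,\frac{k_j}{\nu\ell}\Big)+\frac{\log^2(1+u_j^{1/4})}{\ell^2}+\frac{e^{\gamma\ell}}{\sqrt\mu},\qquad u_j=\frac{k_j\ell}\mu .
\end{equation}

For $d\le2$, take $J=\lceil\frac12\log_2\mu\rceil$, $\gamma=1/4$, and $\ell=2j$ at level $j$. Since $\log^2(1+u^{1/4})\le\sqrt u$, the slack is at most a constant times
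\[
\mu^{-1/2}+\sum_{j\le J}\Big(\frac{2^j}\mu+\frac{j^{-3/2}+(\sqrt e/2)^j}{\sqrt\mu}\Big)\lesssim\mu^{-1/2}.
\]

For $d\ge3$, take $J=\lceil\log_2\mu\rceil$, $\ell=dJ$ and $\gamma=1/(20d)$. The first term of \eqref{eq:level} contributes $O((\nu\ell)^{-1/d})$ to \eqref{eq:dyadic}, and the third contributes $O(\mu^{-2/5})$. For the second, write $2^{-j}=(\ell/\mu)^{1/d}u_j^{-1/d}$. The function $u^{-1/d}\log^2(1+u^{1/4})$ is $O(u^{1/6})$ near $0$ and $O(u^{-1/(2d)})$ near infinity. Its sum over the geometric sequence $(u_j)$ is therefore bounded. The slack is at most a constant times
\[
(\nu\log\mu)^{-1/d}+(\mu\log^{2d-1}\mu)^{-1/d}.
\]
If $\mu=\nu$, the first term dominates. If $\mu=m$ and $\nu\le m^2$, then $\log\mu\asymp\log\nu$. If $\nu>m^2$, the second term dominates. In each case we obtain the stated rate.\qed

\paragraph{Theorem~\ref{thm:small}} Take $\nu=\mu=n/2$, $\ell=d+3\log n$, $b=\max(\beta,n^{-1/2+\delta})$ and $k_*=n\ell/b$. Let $J$ be the first level with $k_J\ge k_*$. Choose $\gamma$ so that $\xi\lesssim n^{-1/2+\delta/4}$. Then $\xi\lesssim b$ and, as $d\ge3$, $\xi\lesssim k_*^{-1/d}$.

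At level $j$, take $a=\max(1/k_j,C_3/(n\ell))$ and $L=\lfloor c_1\ell/\lambda\rfloor$. Here $\lambda\le u^{1/2}+u^{1/4}$ and $u\le2\ell^2/C_3$, so $L\ge1$ for a large constant $C_3$. With $v=k_j/(n\ell)$,
\[
\alpha\lesssim k_ja(u+\sqrt u)/\ell^2\lesssim v+\sqrt v .
\]
Put $x=vb=k_j/k_*\le2^d$. Treating $v\le1$ and $v\ge1$ separately, we see that acceptance guarantees
\[
\ex_j\lesssim\xi+\min(\alpha,\sqrt{\alpha b})\lesssim\xi+x^{1/2}+x^{1/3}\min\big((x/b^3)^{1/6},(x/b^3)^{-1/12}\big).
\]
Since $2^{-j}=(k_*x)^{-1/d}\lesssim k_*^{-1/d}x^{-1/3}$, the sum in \eqref{eq:dyadic} is bounded by geometric series and is $O(k_*^{-1/d})$. This proves both upper bounds.\qed

\paragraph{Theorem~\ref{thm:split}} Let $N=\lceil\mu\rceil\ge K$. Let $\mathcal B$ be the set of vectors $\bb\ge0$ whose coordinates are multiples of $\beta/N$ and sum to at most $\beta(1+K/N)$. It has at most $(2N+1)^K$ elements, and all the associated source weights are at most $2/\nu$. For each $\bb\in\mathcal B$, compute the certificate of Theorem~\ref{thm:global} for $\Qc_\bb$, with $\nu/2$ in place of $\nu$ and with $M=K+4$. A union bound makes all their guarantees hold together. Output the smallest of these certificates plus $K/N$.

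If $\Is=0$, rounding up a minimizer gives $\bb\in\mathcal B$ with $\Tc\le\Qc_\bb$. The output then has the stated order. For validity, let $\bb\in\mathcal B$. The vector $\bb'=\bb/(1+K/N)$ is feasible, and $\Qc_{\bb'}\ge\Qc_\bb/(1+K/N)$. As the test functions lie in $[0,1]$, this gives $\Is\le\IMD(\Tc,\Qc_\bb)+K/N$.\qed

\subsection{Proof of Theorem~\ref{thm:vec}}
We return to fixed sample sizes. Define $h_y=(w_y/(np_y\Phi))^{1/(d-1)}$. The definition of $\Phi$ gives
\begin{equation}\label{eq:h}
\sum_yw_yh_y=\Phi,\qquad\sum_y\frac{w_y^2}{np_y}h_y^{2-d}=\Phi^2,\qquad\sum_ynp_yh_y^d=1 .
\end{equation}

\paragraph{Upper bound} Given the source sample $(x_i,y_i)$, let $b_i=w_{y_i}/(np_{y_i})$ and $\hat\Qc=\sum_ib_i\delta_{x_i}$, so that $\E\hat\Qc=\Qc_\bb$. Let $g_h$ be the centered Gaussian density with covariance $h^2I$, and let $G=\sum_ib_ig_{h_{y_i}}(\cdot-x_i)$.

A $1$-Lipschitz $f:[0,1]^d\to[0,1]$ has a $1$-Lipschitz extension supported in $[-1,2]^d$. This extension satisfies $\|\nabla f\|_2\lesssim1$ and $\|f-f*g_h\|_\infty\lesssim h$. Define the Hilbert norm $\|F\|_*^2=\int|\mathcal FF(\omega)|^2|\omega|^{-2}d\omega$, where $\mathcal F$ is the Fourier transform. By Plancherel's identity and Cauchy--Schwarz, uniformly in $f$,
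\[
\Big|\int f\,d(\hat\Qc-\Qc_\bb)\Big|\lesssim\sum_ib_ih_{y_i}+\sum_yw_yh_y+\|G-\E G\|_* .
\]
For $d\ge3$, every translate of $g_h$ has squared norm $C_dh^{2-d}$. Independence and \eqref{eq:h} give $\E\|G-\E G\|_*^2\lesssim\Phi^2$. The right-hand side thus has expectation $O(\Phi)$. The same argument with one class gives $O(m^{-1/d})$ for the empirical target measure $\hat\Tc$.

So $\sup_f\int f\,d(\hat\Tc-\hat\Qc)$, taken over these $f$, estimates $\Iv$ with mean error $O(\Phi+m^{-1/d})$. By Markov's inequality, adding ten times this bound gives the certificate.

\paragraph{Lower bound} Let $\beta=\sum_y\beta_y$. Run the construction of Lemma~\ref{lem:source} independently for each class, with parameter $\beta$, sample size $N_y=\lceil2np_y\rceil$, and the common degree $L=\lceil3\log n\rceil$. Class $y$ then uses $k_y+1$ points, where $k_y\asymp np_y\log n$, and $\sum_yk_y2^{-L}\to0$.

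The exceptional events for class $y$ are the failure of $E_b$, a shortage of Poisson points, and more than $N_y$ observations of that class. Since $N_y\ge n^\delta$ and $|Z_b|\lesssim\log^2n$, Hoeffding's and Chernoff's inequalities bound each probability by $\exp(-cn^\delta/\log^4n)$. As $K\le n$, the two laws of the labeled source sample are within TV distance $o(1)$.

Give each point of class $y$ its own cell, whose side $h'_y\asymp h_y(\log n)^{-1/d}$ is a power of two. By \eqref{eq:h}, the implied constant can be chosen so that the total volume is at most one. Placing the cells in order of decreasing size packs them into $[0,1]^d$ as dyadic cubes. As before, spread each point over the concentric cube of half the side.

Let $\mathcal U_y$ be uniform on the points $1,\dots,k_y$ of class $y$, and let $\Tc=\sum_yw_y\mathcal U_y/(1+\beta)$. Under the first prior, $\Tc\le\Qc_\bb$. Under the second, the function $\operatorname{dist}(\cdot,\operatorname{supp}\Sc)$ is at least $h'_y/4$ on the inner cube of every empty cell of class $y$. Therefore
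\[
\Iv\ge\sum_y\frac{w_y}{1+\beta}\cdot\frac1{20}\cdot\frac{h'_y}4\gtrsim(\log n)^{-1/d}\,\Phi .
\]
This completes the proof.\qed

\end{document}
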